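# Nonparametric Clustering across a Thin Gap in a Hölder Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider clusters in $[0,1]^p$, $p\ge2$, of unknown number and of unknown but regular shape. They carry $\beta$-Hölder densities and are separated by a gap of width $\sigma$ in which the density is lower by the factor $1-\varepsilon$. Existing guarantees require $n\varepsilon^2\sigma^p$ to be large. For $\beta>0$ and $C\sigma^\beta\le\varepsilon\le\min(1,\sigma^{\beta-1/2})$, we show that the necessary and sufficient sample size is
$$n_*=\varepsilon^{-p}\sigma^{\beta(p-2)-p}$$
up to a factor $\sigma^{o(1)}$. For an empty gap and $0<\beta\le1/2$, the critical width is $n^{-1/(p-\beta(p-2))+o(1)}$. When $p\ge3$ this is polynomially smaller than the spacing of the sample. The upper bound is attained in time $O(n\log n)$ by an aggregated test of "no gap" that uses the parameters of the class. The lower bound lets the density descend into the gap over a distance $\sigma$. If $\beta(p-2)\le1$, it also holds for sharp edges. Its case $\beta=0$ settles, at the level of exponents, a problem left open by Arias-Castro for $p\ge3$.

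*AMS Subject Classification:* Primary 62H30. Secondary 62G10, 62C20.

## 1 Introduction

Nonparametric clustering looks for regions that are separated by areas of lower density. A basic question is how narrow and how shallow such an area may be before the clusters can no longer be found. We first recall the known answers.

*Neighborhood graph* methods separate full-dimensional clusters across an empty gap wider than $(\log n/n)^{1/p}$. Arias-Castro (2011) proved in dimensions one and two that, for a gap narrower by at most logarithmic factors, every method has a nonvanishing error rate. He left higher dimensions open. The same scale appears as the margin condition of Singh, Nowak and Zhu (2008).

*Level set* methods handle a gap of width $\sigma$ and relative depth $\varepsilon$ once $n\varepsilon^2\sigma^p\gtrsim\log n$ (Chaudhuri, Dasgupta, Kpotufe and von Luxburg, 2014). The matching lower bound in that paper concerns clusters that may be as thin as the gap. For globally $\beta$-Hölder densities, Wang, Lu and Rinaldo (2019) obtain the critical depth $n^{-\beta/(2\beta+p)}$ up to logarithms.

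*Adaptive Weights Clustering* (Efimov, Adamyan and Spokoiny, 2017) treats a gap as a departure from local homogeneity and tests for it at many scales. For a hole of fixed volume in a constant density, these authors locate the detection boundary at $n\varepsilon^2\approx1$, up to a logarithm. Besold and Spokoiny (2019) extend the analysis to manifolds. Their separation guarantee needs a significant deficit in a single pair of balls whose radius is comparable to the width of the gap.

This paper starts from the viewpoint of local homogeneity. We ask what can be done when no single location along the gap shows a significant deficit, the shape of the gap is unknown, and the density varies inside the clusters. The answer depends on the *contrast*
$$R=\varepsilon/\sigma^\beta ,$$
which compares the depth of the gap with the variation of the density over the same distance. The contributions are as follows.

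1. For $C\le R\le\sigma^{-1/2}$, the sample complexity is $n_*=(\varepsilon^2\sigma^pR^{p-2})^{-1}$ up to a factor $\sigma^{o(1)}$. For Lipschitz densities in this range, the deciding quantity is $n\varepsilon^p\sigma^2$ rather than $n\varepsilon^2\sigma^p$.
2. For $p\ge3$, any positive Hölder exponent allows one to find empty gaps that are polynomially thinner than $n^{-1/p}$. The sharp exponent is obtained for $0<\beta\le1/2$.
3. Without smoothness, the exponent $1/p$ cannot be improved in any dimension $p\ge2$.

The main work is the lower bound. Fluctuations of the density that are much smaller than the depth of the gap must hide it from every statistic. We construct them by renormalization, cancelling the cumulants of a random gap scale by scale.

Several ingredients come from elsewhere. Quadratic tests are classical (Ingster and Suslina, 2003), and Chatterjee and Zeitouni (2018) use them to detect a hidden path. Priors that are random at many scales appear in Benjamini, Pemantle and Peres (1998) and in Arias-Castro, Candès, Helgason and Zeitouni (2008). Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999).

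Section 2 describes the model and the procedure. Section 3 states the results and Section 4 proves them. Three technical lemmas are in the Appendix.

## 2 Clustering by an aggregated test of "no gap"

### 2.1 Clusters and gaps

Distances are taken in the maximum norm, and $B(x,r)$ is the open cube with center $x$ and half-side $r$. Fix $p\ge2$, $\beta\ge0$ and a constant $A\ge A_0(p,\beta)$. For $\beta>0$ put $m=\lceil\beta\rceil$. A function is called *Hölder* if its derivatives of order $m-1$ are $(\beta-m+1)$-Hölder with constant $A$. For $\beta=0$ no smoothness is required.

We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f\le A$ that vanishes outside $[0,1]^p$. The class $\mathcal F=\mathcal F(\sigma,\varepsilon)$ consists of such densities together with disjoint open clusters $V_1,\dots,V_K\subset[0,1]^p$ that satisfy three conditions.

- **(H)** On $V_l$, the density $f$ equals a Hölder function $g_l:\mathbb R^p\to[1/A,A]$.
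- **(G)** $f(x)\le(1-\varepsilon)g_l(x)$ whenever $\sigma<\operatorname{dist}(x,V_l)<2\sigma$.
- **(S)** For $r\in[\sigma,1]$ and $x\in V_l$, the set $V_l\cap B(x,r)$ contains a cube of half-side $r/A$. Moreover, $\{x:B(x,r)\subset V_l\}$ has a connected, possibly empty, subset $V_l(r)$ with $|V_l\setminus V_l(r)|\le Ar$.

Connected Lipschitz domains satisfy (S) for a suitable $A$. Taking $r=1$ shows that $K\le A^p$.

The subclass $\mathcal F^\sharp\subset\mathcal F$ describes *sharp edges*. In it the clusters are at distance at least $2\sigma$ and all $g_l$ equal one function $g$. On the rest of the unit cube, $f=(1-\varepsilon)g$.

A procedure returns weights $w_{ij}\in\{0,1\}$. Let $w^*_{ij}$ indicate that $X_i$ and $X_j$ lie in the same cluster. The risk is the expected Rand error on the clustered points,
$$\frac1{n(n-1)}\sum_{i\ne j}\mathbb P\Bigl(X_i,X_j\in\bigcup_lV_l,\ w_{ij}\ne w_{ij}^*\Bigr).$$
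We write $\mathcal R_n(\mathcal F)$ for the minimax risk.

### 2.2 The test

Let $\beta>0$. Take powers of two $h\in[4\sigma,8\sigma)$ and $H\ge h$. Closed dyadic cubes of side $h$ are *cells*, and those of side $H$ are *blocks*. For a cube $Q$, let $rQ$ be the concentric cube that is $r$ times as wide.

Divide each cell into subcells of side $h/M$, where $M=\lceil8(m+1)A\rceil$. For a cell $Q$, consider the functions supported on $3Q$ that are constant on subcells and orthogonal to all polynomials of degree less than $m$. Let $\Pi_Q$ be the orthogonal projection of $L^2(\mathbb R^p)$ onto this space. Then $\|\Pi_Qf\|$ measures the local departure from homogeneity. For a block $D$, define
$$\mathcal K_D=\sum_{Q\subset3D}\Pi_Q,\qquad E_D=\langle f,\mathcal K_Df\rangle=\sum_{Q\subset3D}\|\Pi_Qf\|^2 .$$
Given two disjoint subsamples $(Y_i)$ and $(Y'_j)$ of size $N$, the kernel of $\mathcal K_D$ yields the unbiased estimate
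$$\widehat E_D=N^{-2}\sum_{i,j}\mathcal K_D(Y_i,Y_j').$$

A gap crossing $D$ contributes about $\varepsilon^2\sigma H^{p-1}$ to $E_D$. The variation of the density can contribute $\sigma^{2\beta}H^p$. The evidence can therefore be pooled up to the scale $H\asymp\sigma R^2$.

### 2.3 The procedure and its complexity

Let $k_0$ be the smallest odd integer that is at least $(p+1)\log_2(1/H)$.

1. Form $k_0$ disjoint pairs of subsamples of size $N=\lfloor n/(2k_0)\rfloor$.
2. Accept a block $D\subset[0,1]^p$ if the median of its $k_0$ estimates $\widehat E_D$ is at most $\lambda=c_1\varepsilon^2\sigma H^{p-1}$. The constant $c_1=c_1(p,\beta,A)$ is fixed in (4.1).
3. Connect accepted blocks that touch. Set $w_{ij}=1$ if $X_i$ and $X_j$ lie in the same component.

Each observation affects a bounded number of projections, so only occupied cells need to be stored. Under (3.1) below there are at most $n$ blocks. The total cost is $O(n\log n)$.

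## 3 Properties of the procedure and its optimality

### 3.1 Propagation

Call a block $D$ *inner* if $5D\subset V_l$ for some $l$. Call it *mixed* if, for some $l$, it meets $V_l$ while some block in $3D$ does not.

**Theorem 3.1.** *Let $\beta>0$. There are $c,C>0$, depending only on $p,\beta,A$, with the following property. Suppose that*
$$C\sigma\le H\le c\min(1,\sigma R^2),\qquad n\varepsilon^2\sigma^p(H/\sigma)^{(p-2)/2}\ge C\log(1/H).\tag{3.1}$$
*Then for every member of $\mathcal F$, with probability at least $1-H$, all inner blocks are accepted and all mixed blocks are rejected. The risk of the procedure is at most $CH$.*

### 3.2 Separation with a hole

If $\beta>0$ and $R$ is below a small constant, no sample size suffices. Indeed, let $\chi$ be a smooth cutoff of a flat slab of thickness of order $\sigma$. The uniform density satisfies (H) and (G) with $g=1/(1-\varepsilon\chi)$, wherever the slab is placed. We therefore consider $R\ge1$ and put
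$$n_*=\frac1{\varepsilon^2\sigma^pR^{p-2}}=\varepsilon^{-p}\sigma^{\beta(p-2)-p}.$$

**Theorem 3.2.** *Let $p\ge2$, $\beta\ge0$ and $\delta\in(0,1)$. There is $\sigma_0=\sigma_0(p,\beta,\delta)>0$ such that*
$$\mathcal R_n(\mathcal F)\ge1/50$$
*whenever $\sigma\le\sigma_0$, $\ \sigma^\beta\le\varepsilon\le\min(1,\sigma^{\beta-1/2})$ and $2\le n\le\sigma^\delta n_*$. If $\beta(p-2)\le1$, the same bound holds for $\mathcal F^\sharp$.*

The proof uses only two clusters. They fill the unit cube except for a layer of thickness $O(\sigma)$ around a Lipschitz graph. They share one Hölder function $g$, and $(1-\varepsilon)g\le f\le g$ on the cube.

**Corollary 3.3.** *Let $\beta>0$, $\delta\in(0,1)$ and $C\sigma^\beta\le\varepsilon\le\min(1,\sigma^{\beta-1/2})$, where $C=C(p,\beta,A)$. For all sufficiently small $\sigma$,*
$$\mathcal R_n(\mathcal F)\ge1/50\quad\text{if }2\le n\le\sigma^\delta n_*,\qquad \mathcal R_n(\mathcal F)\le C\sigma^{\delta/p}\quad\text{if }n\ge\sigma^{-\delta}n_* .$$

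To get the second bound, take $H\asymp\min(c\sigma R^2,\sigma^{\delta/p})$ in Theorem 3.1. Since $\sigma R^2\le1$, the left side of the second condition in (3.1) is at least a constant times $\sigma^{\delta/2}n/n_*\ge\sigma^{-\delta/2}$.

For $R\asymp1$ we get $n_*\asymp\varepsilon^{-2-p/\beta}$, the rate known for globally Hölder densities. For larger contrast, the gain over the level set bound is the factor $R^{p-2}$.

### 3.3 Empty gaps

For $\beta\le1/2$ the restriction $\varepsilon\le\sigma^{\beta-1/2}$ is automatic, so we may take $\varepsilon=1$.

**Corollary 3.4.** *Let $\varepsilon=1$, $\sigma=n^{-a}$ with $a>0$, and $a_*=1/(p-\beta(p-2))$.*

1. *Let $0<\beta\le1/2$. Then $\mathcal R_n(\mathcal F)\to0$ if $a<a_*$, and $\liminf\mathcal R_n(\mathcal F)\ge1/50$ if $a>a_*$. The same holds for $\mathcal F^\sharp$ if $\beta(p-2)\le1$, in particular if $p\le4$.*
2. *Let $\beta=0$. Then $\liminf\mathcal R_n(\mathcal F^\sharp)\ge1/50$ for all $a>1/p$ and all $p\ge2$.*

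The clusters constructed for part 2 belong to the model of Arias-Castro (2011). They are connected, volume regular at all scales, and carry densities bounded above and below. So his separation exponent $1/p$ is also necessary for a vanishing expected error rate when $p\ge3$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Here constants depend on $p,\beta,A$. By (3.1), $R$ exceeds any prescribed constant.

**One cell.** Let $\mathsf E$ denote averaging over subcells. Then $\|\Pi_Qf\|$ is the minimum of $\|\mathsf E(f-P)\|_{L^2(3Q)}$ over polynomials $P$ of degree less than $m$. Write $\|\Pi_Qf\|=e_Qh^{p/2}$ and let $P$ attain the minimum. A Taylor polynomial $P_l$ satisfies $|g_l-P_l|\le C\sigma^\beta$ on $3Q$. Hence $e_Q\le C\sigma^\beta$ if $3Q\subset V_l$.

Call $Q$ an *edge cell* if it meets $V_l$ and a cell $Q'$ sharing a face with it does not. By (S), $3Q\cap V_l$ then contains an $m\times\dots\times m$ array of subcells. On each of them, the average of $P-P_l$ is at most $C(e_Q+\sigma^\beta)$ in absolute value. These averages determine a polynomial of degree less than $m$. Equivalence of norms in finite dimension gives $|P-P_l|\le C(e_Q+\sigma^\beta)$ on $3Q$. Consequently, every subcell average of $g_l-f$ in $3Q$ is at most $C(e_Q+\sigma^\beta)$.

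The center of $Q'$ is at distance at least $2\sigma$ from $V_l$. A segment from it to $Q\cap V_l$ therefore contains a point at distance $3\sigma/2$ from $V_l$. Near this point, a whole subcell of $3Q$ lies in the region described by (G). There the average of $g_l-f$ is at least $\varepsilon/A$. Since $R$ is large, $e_Q\ge c\varepsilon$ for every edge cell.

**One block.** Let $D$ be mixed and put $L=3H/h$. Among the $L^p$ cells of $3D$, at least $cL^p$ meet $V_l$ by (S), and at least $cL^p$ do not. Join each cell of the first kind to each cell of the second kind by the lattice path that corrects the coordinates in order. Every such path contains a step from a cell that meets $V_l$ to one that does not. A given step is used by at most $L^{p+1}$ paths. So there are at least $cL^{p-1}$ edge cells in $3D$. For a suitable $c_1$, and since $H\le c\sigma R^2$,
$$E_D\ge2\lambda\ \text{ for mixed }D,\qquad E_D\le C\sigma^{2\beta}H^p\le\lambda/2\ \text{ for inner }D.\tag{4.1}$$

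**Stochastic error.** The operator $\mathcal K_D$ is nonnegative, its norm is at most $3^p$, and its trace is at most $C(H/\sigma)^p$. The variance formula for two-sample $U$-statistics gives
$$\operatorname{Var}\widehat E_D\le\frac{2A}N\|\mathcal K_Df\|^2+\frac{A^2}{N^2}\|\mathcal K_D\|_{HS}^2\le\frac{CE_D}N+\frac{C(H/\sigma)^p}{N^2}.$$
By (3.1), $N\lambda(\sigma/H)^{p/2}$ exceeds a large constant. By Chebyshev's inequality, in both cases of (4.1) the estimate falls on the wrong side of $\lambda$ with probability at most $1/16$. The median does so with probability at most $2^{-k_0}\le H^{p+1}$. A union bound proves the first claim.

**Components.** Suppose that no such error occurs. The blocks meeting $V_l(4H)$ are inner and cover a connected set, so they lie in one accepted component. If an accepted block meets $V_l$, then so do all its neighbors, because it is not mixed. Hence this component contains no inner block of another cluster. All pairs in $\bigcup_lV_l(4H)$ thus receive the correct weight. The rest of $\bigcup_lV_l$ has probability at most $CH$. ∎

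### 4.2 A coarsening lemma

From now on, $C$ and the word "bounded" refer to constants depending only on $p,\beta,\delta$. Limits are taken as $\sigma\to0$ and are uniform in $\varepsilon$. Put
$$\eta=\delta/24,\qquad k=\lceil2p/\eta\rceil,\qquad J=\lceil2p^2k^2/\eta\rceil,\qquad\Lambda=\lceil(100/\sigma)^{1/J}\rceil .$$
Then
$$\Lambda\to\infty,\qquad\Lambda^{2p^2k^2}\le C\sigma^{-\eta},\qquad\sigma^{\eta k-p}\to0.\tag{4.2}$$

We use lattices of levels $j=0,\dots,J$, each $\Lambda$ times coarser than the previous one. A lattice point $z=(x,y)\in\mathbb Z^{p-1}\times\mathbb Z$ has the *parent* $\lfloor z/\Lambda\rfloor$. The sample will be generated from an experiment of level $0$, and each experiment will be simulated from one of the next level. The experiment of level $J$ carries almost no information.

We use three standard facts about joint cumulants.

- A moment is the sum, over all partitions, of the products of the cumulants of the parts.
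- A cumulant vanishes if its arguments split into two independent groups.
- The joint cumulant of $r$ products is the sum, over those partitions of all the factors that connect the $r$ products, of the products of the cumulants of the parts (Leonov and Shiryaev, 1959).

**Surfaces.** A *surface of level $j$* is a map $\varphi:\mathbb Z^{p-1}\to\mathbb Z$ whose increments along lattice edges are at most $2^{p+1}(J-j)$ in absolute value. Let $\bar\varphi$ be its multilinear interpolation. Given a surface $\varphi'$ of level $j+1$, define
$$\varphi(x)=\bigl\lfloor\Lambda\bar\varphi'(x/\Lambda)+\Lambda\zeta(x/\Lambda)\bigr\rfloor,\tag{4.3}$$
where $\zeta$ is a fresh copy of the random field of Lemma A.1. This is a surface of level $j$. Given $\varphi'$, it has the following properties.

- **(P1)** $\mathbb P(\varphi(x)=y)\le1/\Lambda$, and $|\varphi(x)-\Lambda\varphi'(\lfloor x/\Lambda\rfloor)|\le C\Lambda$.
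- **(P2)** Its restrictions to sets at distance at least $2\Lambda$ are independent.
- **(P3)** Its law on a set depends only on the values of $\varphi'$ within distance one of the parents of that set.

**Systems.** A *system of level $j$* is a finite set of *sites*. A site $a$ has a position $z_a=(x_a,y_a)\in\mathbb Z^p$ with $|z_a|\le C\Lambda^{J-j}$, a *type* $t_a$, and an integer *grade* $d_a\ge1$. The grades, the number of types and the number of sites per position are bounded. In particular there are at most $C\sigma^{-p}$ sites. Each type has a rate $\nu_t$, an amplitude $\alpha_t$ and a contrast $R_t$, which satisfy
$$R_t\ge1,\qquad\alpha_t\le C,\qquad\alpha_t/R_t\le C/\Lambda,\qquad\nu_t\alpha_t^2R_t^{p-2}\le C\sigma^{12\eta}.\tag{4.4}$$

A *state* consists of a surface $\varphi$ of level $j$ and *controls* $s_a\in[-1,1]$, one for each site. The signal at $a$ is
$$u_a=I_a(\varphi)M_a(s)+s_a/R_{t_a}.\tag{4.5}$$
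The indicator $I_a$ depends only on the values of $\varphi$ at bounded distance from $x_a$. It vanishes unless $|\varphi(x_a)-y_a|\le C$. The factor $M_a$ is a monomial, possibly $1$, in controls at bounded distance from $z_a$. Its total grade, counted with multiplicity, is strictly less than $d_a$. The first term of (4.5) represents the gap and the second represents the variation of the density.

**Queries.** A *query* with address $(z,t)$ is a function of the state of the form
$$q=\lambda_0+\alpha_t\sum_{a:\,z_a=z,\ t_a=t}\lambda_au_a,\qquad|\lambda_0|\le C/\Lambda,\quad|\lambda_a|\le C,$$
such that $|q|\le1$ in every state. Its *answer* is a random sign with mean $q$. Answers are independent given the state.

A *design* is a random finite list of queries, independent of the state, with the following property. For all $r$ and all addresses $(z_1,t_1),\dots,(z_r,t_r)$,
$$\mathbb E\,\#\{\text{ordered }r\text{-tuples of distinct entries with these addresses}\}\le\nu_{t_1}\cdots\nu_{t_r}.\tag{4.6}$$
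For two laws $\pi,\tilde\pi$ of the state, let $\Delta(\pi,\tilde\pi)$ be the total variation distance between the resulting joint laws of the design and the answers.

**Lemma 4.1.** *Let a system and a design of level $j<J$ be given. Then there are a system and a design of level $j+1$, with all amplitudes at most $C/\Lambda$, and a Markov kernel $\Gamma$ from new states to old states, acting on surfaces by (4.3), such that*
$$\Delta(\pi\Gamma,\tilde\pi\Gamma)\le\Delta'(\pi,\tilde\pi)+o(1)$$
*uniformly in $\pi,\tilde\pi$. Here $\Delta'$ refers to the new design.*

*Proof.* Expectations and cumulants are conditional on the new state $(\varphi',s')$. For a multiset $S$ of old sites we use the following notation:

- $|S|$ is its size and $d(S)$ is its total grade;
- $R_S$ is the product of its contrasts and $t(S)$ is its multiset of types;
- $Z(S)$ is the parent of its lexicographically first position;
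- $\operatorname{cum}_S(u)$ is the joint cumulant of $(u_a)_{a\in S}$, and similarly for $s$.

**Step 1: controls with prescribed cumulants.** Call $S$ *admissible* if $|S|\le k$ and its diameter is at most $\rho^{d(S)}\Lambda$. The constant $\rho\ge1$ is fixed in Step 2. Suppose that numbers $c_S$ are given for the admissible $S$, with
$$|c_S|\le1/2\ \text{ if }|S|=1,\qquad|c_S|\le C\Lambda^{-1-pk^2}\ \text{ if }|S|\ge2.\tag{4.7}$$
Put $c_S=0$ for all other $S$. Let $\gamma=\Lambda^{-pk}$ and $k_*=k\max_ad_a$.

For each admissible $S$ with $|S|\ge2$, Lemma A.2 gives a random vector $\xi^S$ with entries in $[-1,1]$, indexed by the distinct sites of $S$. Its cumulants up to order $k_*$ are those of independent uniform variables, except that the one indexed by $S$ is increased by $c_S\gamma^{-|S|}=o(1)$. Take these vectors independent of each other and of $\varphi$, and set
$$s_a=c_{\{a\}}+\gamma\sum_{S\ni a,\ |S|\ge2}\xi^S_a .$$
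The sum has at most $C\Lambda^{p(k-1)}$ terms, so $|s_a|\le1$. Cumulants add over independent summands, so
$$\operatorname{cum}_S(s)=c_S+c_S^0\qquad\text{for }|S|\le k_* .$$
Here $|c_S^0|\le1$, and $c^0_S$ does not depend on the numbers in (4.7). It vanishes unless $S$ consists of two or more copies of one site.

By (P1), an indicator $I_a$ is almost surely zero unless $z_a$ lies within $C\Lambda$ of the Lipschitz graph of $\Lambda\bar\varphi'(\cdot/\Lambda)$. For such sites, horizontal distance $O(\Lambda)$ implies distance $O(\Lambda)$. By (P2), the field $(I_a)$ therefore has dependence range at most $C\Lambda$. It follows that $(u_a)$ has dependence range at most $C_1\Lambda$, where $C_1$ may depend on $\rho$.

**Step 2: the new sites and the choice of $c_S$.** Let $|S|\le k$. Multilinearity and the Leonov–Shiryaev formula give
$$\operatorname{cum}_S(u)=\operatorname{cum}_S(s)/R_S+F_S,$$
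where $F_S$ collects the terms that contain an indicator. There are boundedly many such terms. Since $\varphi$ and $s$ are independent, each is a product of

- a coefficient in $[0,1]$,
- at least one cumulant of indicators, and
- cumulants $\operatorname{cum}_{S'}(s)$ with $\sum d(S')<d(S)$.

The strict inequality comes from the grade condition in (4.5).

The parts of each term connect all members of $S$. A nonzero cumulant of indicators has diameter at most $C\Lambda$. A nonzero $\operatorname{cum}_{S'}(s)$ has diameter at most $\rho^{d(S)-1}\Lambda$. Thus $F_S\ne0$ forces $\operatorname{diam}S\le C\rho^{d(S)-1}\Lambda$, with $C$ independent of $\rho$. Take $\rho$ equal to this constant. Then $\operatorname{cum}_S(u)=0$ whenever $|S|\le k$ and $S$ is not admissible.

Now let $S$ be admissible. By (P1) and (P3), every cumulant of indicators in $F_S$ is $O(1/\Lambda)$ and depends only on $\varphi'$ near $Z(S)$. It vanishes unless the graph of $\varphi'$ passes at bounded distance from $Z(S)$.

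We define the new sites and the numbers $c_S$ by induction on $d=d(S)$. The induction hypothesis is that, for $d(S')<d$, the number $c_{S'}$ is a polynomial in new controls near $Z(S')$ with three properties:

- its monomials have grade at most $d(S')$;
- its coefficients depend only on $\varphi'$ near $Z(S')$;
- the absolute values of its coefficients sum to at most $1/2$.

Fix a position $Z$ and a multiset $t$ of at most $k$ old types. Only boundedly many restrictions $\psi$ of $\varphi'$ to a bounded neighborhood are possible if the graph passes near $Z$, because $\varphi'$ is integer valued with bounded increments. There are also boundedly many monomials $M'$ of grade less than $d$ in the new controls near $Z$. For every pair $(\psi,M')$, create a new site $b$ with position $Z$, type $t$ and grade $d$. Let $I'_b$ indicate that $\varphi'$ agrees with $\psi$, and let $M'_b=M'$.

For admissible $S$ with $(Z(S),t(S),d(S))=(Z,t,d)$, we obtain
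$$F_S=\Lambda^{-1}\sum_bf_{S,b}\,I'_b(\varphi')M'_b(s'),\qquad\sum_b|f_{S,b}|\le C_2/2.$$
The sum runs over the sites just created, and the coefficients $f_{S,b}$ do not depend on the state. The constant $C_2$ uses only the bounds in the induction hypothesis. It can therefore be fixed in advance for all grades. There are three cases.

- If $|S|=1$ and $C_2R_S/\Lambda<1$, put $c_S=-R_SF_S$. Then $\operatorname{cum}_S(u)=0$. We call this new type *cancelled* and omit its sites.
- If $|S|=1$ and $C_2R_S/\Lambda\ge1$, put $R'_t=C_2R_S/\Lambda$.
- If $|S|\ge2$, put $R'_t=R_S\Lambda^{pk^2}$.

In the last two cases set
$$c_S=\frac{R_S}{\Lambda R'_t}\sum_bf_{S,b}\,s'_b .$$
In all three cases, (4.7) and the induction hypothesis hold. This defines the new sites and the kernel $\Gamma$. Except for cancelled types, we have the exact identity
$$\operatorname{cum}_S(u)=c_S^0/R_S+\Lambda^{-1}\sum_bf_{S,b}\,u'_b,\tag{4.8}$$
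where $u'_b=I'_bM'_b+s'_b/R'_t$ again has the form (4.5).

**Step 3: frequent queries.** Call an old type *dense* if $\nu_t>\sigma^\eta$, and *sparse* otherwise. By (4.4), a dense type has $\alpha_t\le C\sigma^{5\eta}$. Let $C_3$ be an upper bound for $2\sum_a|\lambda_a|$. A dense query $q$ can be answered as follows.

- With probability $1/2$, return a sign with mean $2\mathbb Eq$.
- With probability $|\lambda_a|/C_3$, return $\operatorname{sign}(\lambda_a)$ times a sign with mean $v_a=C_3\alpha_t(u_a-\mathbb Eu_a)$.
- Otherwise, return a fair sign.

Put $N_t=\lceil\nu_t\sigma^{-2\eta}\rceil$. By (4.6) with $r=k+1$ and by (4.2), with probability $1-o(1)$ no dense address has more than $N_t$ queries. It then suffices to produce $N_t$ independent signs with mean $v_a$ at each dense site.

By Lemma A.3 with $\omega=\sigma^\eta$, these can be generated from $k$ signs with mean $v_a\sqrt{N_t}\,\sigma^{-\eta}$. The total error over all sites is at most $C\sigma^{\eta(k+1)-p}=o(1)$. We generate each of the $k$ signs as a fair sign with probability $1-\sigma^\eta$. With probability $\sigma^\eta$, we instead ask for a sign with mean $v_a\sqrt{N_t}\,\sigma^{-2\eta}$. Call these requests *centered queries*. They occur independently of the old design, with rate and amplitude
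$$\tilde\nu_t=C\sigma^\eta,\qquad\tilde\alpha_t=\alpha_t\sqrt{\nu_t}\,\sigma^{-3\eta}\le C\sigma^{3\eta}.$$
For sparse types, put $\tilde\nu_t=\nu_t$ and $\tilde\alpha_t=\alpha_t$. In both cases,
$$\tilde\nu_t\le C\sigma^\eta,\qquad\tilde\alpha_t\le C,\qquad\tilde\alpha_t/R_t\le C/\Lambda,\qquad\tilde\nu_t\tilde\alpha_t^2R_t^{p-2}\le C\sigma^{7\eta}.\tag{4.9}$$

**Step 4: rare queries.** It remains to answer the sparse and the centered queries. Link two of them if their positions are within $C_1\Lambda$, and call the connected components *groups*. By (4.6), (4.9) and (4.2), the probability that some group has more than $k$ members is at most
$$C\sigma^{-p}\Lambda^{pk}\sigma^{\eta(k+1)}=o(1).$$
Such groups are answered by fair signs.

Given the new state, the answers in different groups are independent. Consider a group $q_1,\dots,q_r$ with $r\le k$. Its answers have the following density with respect to the uniform law on $\{\pm1\}^r$:
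$$\mathbb E\prod_{i\le r}(1+q_iy_i)=1+\sum_{\mathcal T}\prod_{T\in\mathcal T}\operatorname{cum}_T(q)\,y^T,\qquad y^T=\prod_{i\in T}y_i .\tag{4.10}$$
Here $\mathcal T$ runs over the nonempty collections of disjoint nonempty subsets of $\{1,\dots,r\}$. Let $B_r$ be the number of these collections.

Choose $\mathcal T$ uniformly at random. For each $T\in\mathcal T$, obtain an independent sign $\theta_T$ with mean $B_r\operatorname{cum}_T(q)$. Then draw $y$ from the probability density
$$1+B_r^{1-|\mathcal T|}\prod_{T\in\mathcal T}\theta_T\,y^T .$$
Averaging over $\mathcal T$ and the signs gives exactly (4.10).

**Step 5: the new design.** The only inputs of this simulation that depend on the state are signs with means $2\mathbb Eq$ or $B_r\operatorname{cum}_T(q)$. For a single centered query or a cancelled type, the mean is a known constant and nothing needs to be asked.

By (4.8) and multilinearity, every other mean is a query of the new system. Its type is the multiset of the old types involved. Its constant term is $O(1/\Lambda)$ by (4.9). We take
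$$\alpha'_{\{t\}}=\alpha_t/\Lambda,\qquad\nu'_{\{t\}}=\Lambda^p\nu_t,$$
and, for $t=\{t_1,\dots,t_r\}$ with $r\ge2$,
$$\alpha'_t=\Lambda^{-1}\prod_i\tilde\alpha_{t_i},\qquad\nu'_t=C\Lambda^{pr}\prod_i\tilde\nu_{t_i}.$$
All these means are $O(1/\Lambda)$, so the required signs exist.

Distinct new queries come from disjoint sets of old or centered queries. A new query at $Z$ comes either from one query whose position has parent $Z$, or from $r\ge2$ queries within $C\Lambda$ of $\Lambda Z$. Summing (4.6) over these positions, and using the independence of the centered queries, proves (4.6) for the rates $\nu'$.

Only the last condition in (4.4) needs checking. For a single type, the powers of $\Lambda$ cancel:
$$\Lambda^p\nu_t\cdot\frac{\alpha_t^2}{\Lambda^2}\cdot\Bigl(\frac{C_2R_t}\Lambda\Bigr)^{p-2}=C_2^{p-2}\,\nu_t\alpha_t^2R_t^{p-2}.$$
For $r\ge2$, (4.9) and (4.2) give
$$\nu'_t(\alpha'_t)^2(R'_t)^{p-2}\le C\Lambda^{2p^2k^2}\sigma^{7\eta r}\le C\sigma^{13\eta}.$$

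All auxiliary randomness, including the old design, is independent of the state. The simulation error is $o(1)$ uniformly in the state. Since Markov kernels do not increase total variation distance, the lemma follows. ∎

### 4.3 Proof of Theorem 3.2

Put $\bar n=\sigma^\delta n_*$. The assumptions on $\varepsilon$ give $\sigma^{\delta-p/2}\le\bar n\le\sigma^{-p-2\beta}$. In particular $\bar n\to\infty$. Let $i_0=\lceil J(p+2\beta+1)\rceil$, so that $\bar n\Lambda^{-i_0}\to0$.

**The densities.** Put $\kappa=30pJ2^{p+1}$ and $\ell=\Lambda^{-J}\in[\sigma/200,\sigma/100]$. Identify $z=(x,y)\in\mathbb Z^p$ with the box that has lower corner $(\ell x,\ell y/\kappa)$, horizontal sides $\ell$ and height $\ell/\kappa$. A surface $\varphi$ of level $0$ defines the $\frac1{10}$-Lipschitz function
$$\Phi(\cdot)=(\ell/\kappa)\,\bar\varphi(\cdot/\ell).$$
Let $I_z$ be the indicator of $|y-\varphi(x)|\le2\kappa\sigma/\ell$.

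Take a smooth nonnegative partition of unity $(B_z)$, obtained by rescaling the translates of one function, with $B_z$ supported in the tripled box $z$. Keep the indices $z$ for which this support meets the unit cube. With $\tau=\sigma^\beta/\Lambda$ and controls $s_{z,i}\in[-1,1]$, define
$$G_z=\sum_{i=1}^{i_0}(-\tau)^is_{z,i},\qquad F_z=(1-\varepsilon I_z)(1+G_z),$$
$$g=1+\sum_zG_zB_z,\qquad F=\mathbf 1_{[0,1]^p}\sum_zF_zB_z .$$
Both $\|g-1\|_\infty$ and the Hölder constant of $g$ are $O(1/\Lambda)$.

At a point $(x,y)$ of the unit cube, we have $F=g$ if $|y-\Phi(x)|\ge2.1\sigma$, and $F=(1-\varepsilon)g$ if $|y-\Phi(x)|\le1.9\sigma$. Hence $\int F\to1$. Set
$$f=F\Big/\!\int F,\qquad V_\pm=\{(x,y)\in(0,1)^p:\ \pm(y-\Phi(x))>2.1\sigma\}.$$
Below, $\Phi$ takes values in $[0.3,0.7]$. Condition (H) holds with $g/\!\int F$. A point of the cube at distance between $\sigma$ and $2\sigma$ from $V_+$ satisfies $-0.1\sigma\le y-\Phi(x)\le1.1\sigma$, and symmetrically for $V_-$. This gives (G). The sets $V_\pm$ are cut from the cube by $\frac1{10}$-Lipschitz graphs, so (S) holds with a constant depending only on $p$. Thus $f\in\mathcal F$.

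**The system of level 0.** Use one type, with $\alpha=\varepsilon$ and contrast $R_0=\varepsilon/\tau=\Lambda R$. At position $z$ place the sites $(z,i)$, $1\le i\le i_0$, where $(z,i)$ has grade $i$. With $s_{z,0}=1$, let
$$u_{z,i}=I_zs_{z,i-1}+s_{z,i}/R_0 .$$
Expanding $F_z$ gives
$$F_z-1=-\varepsilon\sum_{i=1}^{i_0}(-\tau)^{i-1}u_{z,i}-\varepsilon I_z(-\tau)^{i_0}s_{z,i_0}.$$
Let $q_z$ be the first term on the right, multiplied by $1-\tau^{i_0}$. Since $|F_z-1|\le1$, we have $|q_z|\le1$ and $|q_z-(F_z-1)|\le3\tau^{i_0}$.

For each $z$, draw candidates from a Poisson process with intensity $8\bar nB_z$ on the unit cube. Ask the query $q_z$ once for each candidate. This design satisfies (4.6) with $\nu=C\bar n\sigma^p$. Condition (4.4) holds because $\alpha/R_0=\tau\le1/\Lambda$ and
$$\nu\alpha^2R_0^{p-2}=C\Lambda^{p-2}\,\bar n/n_*\le C\sigma^{12\eta}.$$

Keep the candidates whose answer is $+1$. Up to a total variation error $O(\bar n\tau^{i_0})=o(1)$, they form a Poisson process with intensity $4\bar nF$. With probability $1-o(1)$, this process has at least $n$ points. Selecting $n$ of them at random gives an i.i.d. sample from $f$.

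**Two priors.** Apply Lemma 4.1 $J$ times. At level $J$ there are boundedly many addresses. The means of the answers are $o(1)$, and they differ by at most $C\alpha_t$ between any two states. The expected squared Hellinger distance between the laws of the answers is therefore at most $C\sum_t\nu_t\alpha_t^2\le C\sigma^{12\eta}$.

Start from the two states of level $J$ with zero controls and with $\varphi\equiv\kappa/3$ or $\varphi\equiv2\kappa/3$. The kernels $\Gamma$ turn them into two priors on states of level $0$. By (4.3), the function $\Phi$ stays within $2/\kappa\le0.01$ of $1/3$ or of $2/3$, respectively. So both priors are supported on $\mathcal F$. By Lemma 4.1, the resulting laws $\mathbb P_1,\mathbb P_2$ of the sample satisfy $\operatorname{TV}(\mathbb P_1,\mathbb P_2)\to0$.

Fix $i\ne j$. Let $\Omega$ be the event that the last coordinate of $X_i$ is below $1/4$ and that of $X_j$ lies in $(0.4,0.6)$. On $\Omega$, the two points are in different clusters under the first prior and in the same cluster under the second. For any procedure,
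$$\mathbb P_1(\Omega,\,w_{ij}=1)+\mathbb P_2(\Omega,\,w_{ij}=0)\ge\mathbb P_1(\Omega)-\operatorname{TV}(\mathbb P_1,\mathbb P_2)=\tfrac1{20}-o(1).$$
Averaging over the pairs and the two priors gives $\mathcal R_n(\mathcal F)\ge1/40-o(1)$.

**Sharp edges.** Let $\beta(p-2)\le1$. Only the partition of unity changes. For each box $z$ in the unit cube and $1\le t\le i_0$, take a smooth cutoff $\chi_{z,t}$ supported in the box. It equals one at relative distance at least $\Lambda^{-t}$ from the boundary, and zero at relative distance at most $\Lambda^{-t}/2$. Put $\chi_{z,0}=0$ and $B_{z,t}=\chi_{z,t}-\chi_{z,t-1}\ge0$.

Treat each $t$ as a separate type with its own controls. Define $G_{z,t}$ as before, using $\tau_t=(\sigma\Lambda^{-t})^\beta/\Lambda$. Let
$$g=1+\sum_{z,t}G_{z,t}B_{z,t},\qquad F=(1-\varepsilon I_z)\,g\ \text{ on box }z .$$
The Hölder constant of $g$ is again $O(1/\Lambda)$. Moreover,
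$$F=\sum_{z,t}(1-\varepsilon I_z)(1+G_{z,t})B_{z,t}$$
up to a nonnegative remainder with integral $O(\Lambda^{-i_0})$. The remainder contributes a Poisson point with probability $o(1)$.

Type $t$ has $\alpha_t=\varepsilon$, $R_t=\varepsilon/\tau_t$ and $\nu_t=C\bar n\sigma^p\Lambda^{1-t}$. Therefore
$$\nu_t\alpha_t^2R_t^{p-2}=C\sigma^\delta\Lambda^{p-1}\Lambda^{-t(1-\beta(p-2))}\le C\sigma^{12\eta},$$
and Lemma 4.1 applies as before.

The clusters are now the interiors $U_\pm$ of the unions of the boxes with $I_z=0$ above and below the surface. They satisfy $V_\pm\subset U_\pm\subset\{\pm(y-\Phi(x))>1.9\sigma\}$. Hence they are at distance at least $3\sigma$ and satisfy (S), so $f\in\mathcal F^\sharp$. They are unions of vertical columns of width at least $\sigma/200$. This gives volume regularity also at radii below $\sigma$, as stated after Corollary 3.4. The rest of the argument is unchanged. ∎

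## 5 Conclusion

For a gap of unknown shape with contrast $C\le R\le\sigma^{-1/2}$, pooling local tests of "no gap" reduces the required sample size by the factor $R^{p-2}$. No procedure can gain a further power of $\sigma$.

The two bounds match in the exponent only. We do not treat deeper gaps, $R>\sigma^{-1/2}$, which can occur only for $\beta>1/2$. For sharp edges, the lower bound is restricted to $\beta(p-2)\le1$. The procedure does not need the number of clusters, their shapes or their densities, but it does use $\sigma,\varepsilon,\beta$ and $A$.

## References

- Arias-Castro, E. (2011). Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inform. Theory* 57. arXiv:0909.2353.
- Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
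- Besold, F. and Spokoiny, V. (2019). Adaptive manifold clustering. arXiv:1912.04869.
- Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* 28. arXiv:1704.05991.
- Chaudhuri, K., Dasgupta, S., Kpotufe, S. and von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inform. Theory* 60. arXiv:1406.1546.
- Efimov, K., Adamyan, L. and Spokoiny, V. (2017). Adaptive nonparametric clustering. arXiv:1709.09102.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
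- O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.
- Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *Advances in Neural Information Processing Systems* 21.
- Wang, D., Lu, X. and Rinaldo, A. (2019). DBSCAN: optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.* 20. arXiv:1706.03113.

## Appendix A. Technical proofs

**Lemma A.1.** *There is a random field $\zeta$ on $\mathbb R^{p-1}$ with three properties. Each $\zeta(x)$ is uniform on $[0,1]$. The field is $2^{p+1}$-Lipschitz in each coordinate. Its restrictions to sets at distance at least $2$ are independent.*

*Proof.* Let $U_v$, $v\in\mathbb Z^{p-1}$, be independent and uniform on $[0,1]$. Put $\chi(x)=\min\{1,(2-2|x|)_+\}$ and
$$\zeta(x)=2\operatorname{dist}\Bigl(\sum_vU_v\,\chi(x-v),\ \mathbb Z\Bigr).$$
At every $x$, one of the coefficients $\chi(x-v)$ equals one, so the sum is uniform modulo one. Only the at most $2^{p-1}$ indices with $|x-v|<1$ contribute, and $\chi$ is $2$-Lipschitz. This gives the other two claims. ∎

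**Lemma A.2.** *Fix $r$ and $k_*$. Consider the joint cumulants of orders $1,\dots,k_*$ of the uniform law on $[-1,1]^r$. Every array sufficiently close to them is the array of cumulants of some law on $[-1,1]^r$, which can be chosen to depend continuously on the array.*

*Proof.* Moments and cumulants up to order $k_*$ are polynomial functions of each other. The Gram matrix of the monomials of degree at most $k_*$ is invertible. Hence a unique polynomial of degree at most $k_*$ has integral one and the required moments with respect to the uniform law. It depends continuously on the array. It is therefore close to the constant $1$, and so it is a density. ∎

**Lemma A.3.** *Let $N,k\ge1$ and $0<\omega\le1/2$. There is a Markov kernel with the following property for every $v\in[-1,1]$. It maps $k$ independent signs with mean $v$ to $N$ signs whose law is within total variation distance $C_k\omega^{k+1}$ of $N$ independent signs with mean $v\omega/\sqrt N$.*

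*Proof.* Let $e_r$ be the elementary symmetric polynomials on $\{\pm1\}^N$. Under the uniform law they are orthogonal, and $\|e_r\|_2^2\le N^r$. The target density is $\sum_{r\ge0}(v\omega/\sqrt N)^re_r$. Given the input signs $\theta_1,\dots,\theta_k$, put
$$P_\theta=1+\sum_{r=1}^k\theta_1\cdots\theta_r\,(\omega/\sqrt N)^r\,e_r .$$
The average of $P_\theta$ over the input differs from the target by at most $2\omega^{k+1}$ in $L^2$. Also, $P_\theta$ has integral one and $\|P_\theta-1\|_2\le2\omega$.

Bonami's inequality states that $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$ and every polynomial $P$ of degree at most $k$ on the discrete cube (O'Donnell, 2014, Chapter 9). The negative part of $P_\theta$ is at most $|P_\theta-1|^{k+1}$, so its integral is at most $C_k\omega^{k+1}$. Drawing the output from the normalized positive part of $P_\theta$ proves the lemma. ∎
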